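# THE TYPICAL SIZE OF OPTIMALITY CERTIFICATES FOR SMOOTH STRONGLY CONVEX MIXED-INTEGER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex problems with $n$ integer variables have optimality certificates with at most $2^n$ points, and Halbig et al. observed that far fewer often suffice. We ask whether curvature rules out small certificates. We consider unrestricted integer variables and a smooth, strongly convex value function with condition number $\kappa$. If the value function is quadratic, the smallest certificate has exactly $2^n$ points for almost every linear term. If the lattice is Haar-random, then with high probability every certificate and every branch-and-bound tree has size at least $n^{-1}\exp(cn/\kappa^{1/3})$, where $c>0$ is an absolute constant. For each $\kappa$ we construct a function that attains this bound up to the value of $c$ and a polynomial factor.

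## 1. INTRODUCTION

A certificate of optimality is useful only if it is small enough to be stored and checked. For convex mixed-integer nonlinear programs, Baes et al. (2016) proposed a certificate that consists of mixed-integer points and one half-space through each of them. They proved that $2^n$ points suffice, where $n$ is the number of integer variables. Basu et al. (2017) extended the theory to other ground sets, and Paat et al. (2022) constructed such certificates for $n=2$.

Halbig et al. (2022) generalized the certificate and computed it for benchmark instances. Most of their certificates are far smaller than $2^n$. However, the bound is attained on some nonlinear instances, and their algorithm rarely succeeded when integer variables appear in nonlinear functions. They suspect that non-polyhedral sublevel sets are the cause. Their example with provable size $2^n$ is a very symmetric one, a ball around the center of the unit cube.

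This suggests a question: is exponential size a feature of special examples, or does curvature force it, and if so, how much curvature is needed? We study this for unrestricted integer variables. We measure curvature by the condition number $\kappa$ of the value function, which arises by minimizing out the continuous variables. Quadratics have $\kappa=1$, and a large $\kappa$ permits nearly polyhedral sublevel sets. We prove the following.

a) For $\kappa=1$ and almost every linear term, the smallest certificate has exactly $2^n$ points, one from each parity class (Theorem 3.1). For general $\kappa$, the size averaged over all linear terms is at least $(1+\kappa^{-1/2})^n$ (Theorem 3.3).

b) Our main result concerns a fixed function and a Haar-random lattice. For every function with condition number at most $\kappa$, the size is with high probability at least $n^{-1}\exp\big(n/(1010\kappa^{1/3})\big)$. For some such function it is at most $1400\,n^3\exp(33n/\kappa^{1/3})$ (Theorems 4.5 and 4.6). In this model, polynomial size is therefore possible exactly when $\kappa=\Omega((n/\log n)^3)$.

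c) The lower bound in b) also holds for branch-and-bound with arbitrary convex disjunctions. For a quadratic on a random lattice, allowing half-spaces through fractional points reduces the size from $2^n$ to $2^{n/2+o(n)}$, and no further (Theorem 5.1).

Exponential lower bounds for general branch-and-bound trees are known for particular polytopes (Dadush and Tiwari 2020) and for random perturbations of the cross-polytope (Dey et al. 2023). Laarhoven (2026) analyzes Euclidean enumeration trees on Haar-random lattices. These results concern specific convex sets, whereas our lower bound holds for every function of a given conditioning. We know of no earlier result that determines the dependence on $\kappa$.

Section 2 fixes the model. Sections 3 and 4 treat generic linear terms and random lattices. Section 5 compares different kinds of certificates, and Section 6 lists what remains open.

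## 2. PROBLEM STATEMENT

Let $n\ge 3$, let $f$ and the components of $g$ be convex, and consider

$$\min\{f(z,y)\mid g(z,y)\le 0,\ z\in\mathbb Z^n,\ y\in\mathbb R^d\}.\tag{1}$$

The *value function* is $v(z):=\inf\{f(z,y)\mid g(z,y)\le0\}$ for $z\in\mathbb R^n$, and $v^*$ is the optimal value of (1). We write $|\cdot|$ for the standard Euclidean norm and set

$$B_v(z,w):=v(z)-v(w)-\nabla v(w)^\top(z-w).$$

Except in Corollary 3.2, we assume the following.

**Assumption 2.1.** *The infimum $v(z)$ is attained for all $z\in\mathbb R^n$, the function $v$ is differentiable, and there is a norm $\|\cdot\|$, induced by some inner product, with*

$$\tfrac12\|z-w\|^2\le B_v(z,w)\le\tfrac\kappa2\|z-w\|^2\qquad\text{for all }z,w\in\mathbb R^n.\tag{2}$$

For example, this holds if there are no constraints and $Q\preceq\nabla^2f\preceq\kappa Q$ for a positive definite matrix $Q$, since taking Schur complements preserves these inequalities.

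We use Definition 3.4 of Halbig et al. (2022) with support set $\mathbb Z^n$. As in their algorithm and in Baes et al. (2016), the suspension points are mixed-integer.

**Definition 2.2** (Certificate). *A certificate of size $I$ consists of suspension points $(z_i,y_i)\in\mathbb Z^n\times\mathbb R^d$ and sets $\mathcal H_i=\{(z,y)\mid h_i^\top(z-z_i)<0\}$, $i=1,\dots,I$, such that*

(i) *if $(z_i,y_i)$ is feasible, $\mathcal H_i$ contains all real points with $g\le0$ and $f<f(z_i,y_i)$,*

(ii) *if $(z_i,y_i)$ is infeasible, $\mathcal H_i$ contains all real points with $g\le 0$,*

(iii) *no point of $\mathbb Z^n\times\mathbb R^d$ lies in all $\mathcal H_i$.*

*We denote the smallest size of a certificate by $\sigma$.*

Following Paat et al. (2022), we say that $w$ *cuts* $z$ if $\nabla v(w)^\top(z-w)\ge0$. Every point cuts itself. We call $W\subseteq\mathbb Z^n$ *certifying* if every integer point is cut by some point of $W$.

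**Lemma 2.3.** *The number $\sigma$ is the smallest cardinality of a certifying set, and $\sigma\le2^n$.*

*Proof.* A certifying set gives a certificate: complete each $w$ by an optimal $y$ and use the normal vector $\nabla v(w)$.

Conversely, take a certificate and $z\in\mathbb Z^n$. Some $i$ satisfies $h_i^\top(z-z_i)\ge0$. Since $v(z)<\infty$, property (ii) shows that $(z_i,y_i)$ is feasible. By (i), we have $v\ge f(z_i,y_i)\ge v(z_i)$ on the segment from $z_i$ to $z$. Differentiating at $z_i$ shows that $z_i$ cuts $z$.

The bound $2^n$ is the theorem of Baes et al. (2016), applied to $\min\{v(z)\mid z\in\mathbb Z^n\}$. $\square$

Our main lower bound applies to a much wider class of optimality proofs.

**Definition 2.4** (Cover number). *The cover number $\tau$ is the smallest number of convex subsets of $\{z\in\mathbb R^n\mid v(z)\ge v^*\}$ that together cover $\mathbb Z^n$.*

The points cut by an integer point form such a subset, so $\tau\le\sigma$. Consider also a branch-and-bound tree that branches on convex disjunctions in $z$ and prunes by the continuous relaxation. Its leaves form such a cover, so it has at least $\tau$ leaves.

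Let $\mathcal F_\kappa$ be the class of differentiable functions on $\mathbb R^n$ that satisfy (2) for the standard norm. Up to a positive factor, every $v$ as in Assumption 2.1 has the form

$$v(z)=\varphi(Az+t),\qquad\varphi\in\mathcal F_\kappa,\quad\det A=1.$$

The numbers $\sigma$ and $\tau$ depend only on $\varphi$ and on the shifted lattice $\Gamma:=A\mathbb Z^n+t$. We may therefore apply all of the above notions to $\varphi$ and $\Gamma$ directly.

**Definition 2.5** (Random position). *The problem is in random position if $\varphi$ is fixed, $\Lambda=A\mathbb Z^n$ is drawn from the invariant (Haar) probability measure on the lattices of determinant one, and $t$ is uniform modulo $\Lambda$.*

We need only one property of this distribution.

**Theorem 2.6** (Siegel 1945; Rogers 1955; Schmidt 1957). *Let $k\le n-1$ and let $F\ge0$ be a Borel function on $(\mathbb R^n)^k$. The expected sum of $F$ over all linearly independent $k$-tuples from $\Lambda$ equals $\int F$.*

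Averaging also over $t$ gives, for $1\le r\le n$,

$$\mathbb E\sum_{\substack{x_1,\dots,x_r\in\Gamma\\ \text{affinely independent}}}F(x_1,\dots,x_r)=\int F.\tag{3}$$

By the cases $r=1,2$, the number of points of $\Gamma$ in a set $S$ has mean and variance $\operatorname{vol}S$. Hence $\Gamma$ meets $S$ with probability at most $\operatorname{vol}S$ and misses $S$ with probability at most $1/\operatorname{vol}S$.

## 3. SIZE OF CERTIFICATES FOR A GENERIC LINEAR TERM

In this section the lattice is $\mathbb Z^n$. A point that is cut only by itself belongs to every certifying set, and we count such points.

**3.1. Quadratic value functions.** For $\kappa=1$ we have $v(z)=\frac12\|z-t\|^2$ up to a constant. We call $t$ *generic* if each class of $\mathbb Z^n/2\mathbb Z^n$ has a unique point closest to $t$, and we write $W_t$ for the set of these $2^n$ points. Every $t$ outside a countable union of hyperplanes is generic. Thus almost every linear term leads to a generic $t$. Minimal points of parity classes are a classical tool for Voronoi cells, see, e.g., Micciancio and Voulgaris (2010).

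**Theorem 3.1.** *Let $v(z)=\frac12\|z-t\|^2$ with $t$ generic. A set $W\subseteq\mathbb Z^n$ is certifying if and only if $W\supseteq W_t$. In particular, $\sigma=2^n$.*

*Proof.* The polarization identity gives

$$4\,\nabla v(w)^\top(z-w)=\|z-t\|^2-\|(2w-z)-t\|^2.\tag{4}$$

For an integer point $w\ne z$, the point $2w-z$ is another member of the parity class of $z$. If $z\in W_t$, then (4) is negative. So every certifying set contains $W_t$. By Lemma 2.3 some certifying set has at most $2^n$ points, and it must equal $W_t$. $\square$

The lower bound carries over to problems with a nondegenerate continuous optimum, provided that the integer grid is fine enough.

**Corollary 3.2.** *Let $\psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex and twice continuously differentiable near $0$, with $\nabla\psi(0)=0$ and $\nabla^2\psi(0)$ positive definite. Let $t$ be generic for the norm defined by this matrix. For all sufficiently small $\varepsilon>0$, every certificate of a problem with value function $v(z)=\psi(\varepsilon(z-t))$ has at least $2^n$ points.*

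*Proof.* Fix a $\|\cdot\|$-ball $D$ around $t$ with $W_t$ in its interior. As $\varepsilon\to0$, the function $\varepsilon^{-2}(v-\psi(0))$ converges to $\frac12\|\cdot-t\|^2$ uniformly on $D$, together with its gradient. By convexity, for small $\varepsilon$ we have $v>\max_{W_t}v$ outside $D$. By (4), no point of $W_t$ is then cut by another one of the finitely many integer points in $D$.

Let $z\in W_t$. As in the proof of Lemma 2.3, some suspension point satisfies $v\ge v(z_i)$ on the segment from $z_i$ to $z$. Hence $z_i\in D$ and $z_i$ cuts $z$, so $z_i=z$. $\square$

**3.2. General value functions.** Let $\sigma(c)$ be the smallest certificate size after $c^\top z$ is subtracted from the objective.

**Theorem 3.3.** *Under Assumption 2.1,*

$$\liminf_{R\to\infty}\ \frac1{(2R)^n}\int_{[-R,R]^n}\sigma(c)\,dc\ \ge\ \big(1+\kappa^{-1/2}\big)^n.$$

*Proof.* Put $\alpha:=\kappa^{-1/2}$. We first check that $B_v(z,w)\ge\alpha B_v(w,z)$, which is an elementary bound on the symmetry coefficient of Bauschke et al. (2017). For $w\ne z$, the function $\omega(s):=v(z+s(w-z))/\|w-z\|^2$ has a Lipschitz derivative, and $1\le\omega''\le\kappa$ almost everywhere. With $s_0:=\alpha/(1+\alpha)$, Taylor's formula gives

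$$\frac{B_v(z,w)-\alpha B_v(w,z)}{\|w-z\|^2}=(1+\alpha)\int_0^1(s-s_0)\,\omega''(s)\,ds\ge\frac{1+\alpha}2\big((1-s_0)^2-\kappa s_0^2\big)=0.$$

Let $D_z$ be the set of $c$ for which $z\in\mathbb Z^n$ is optimal, and let $M_z$ be the set of $c$ for which $z$ is cut only by itself. With $w$ ranging over $\mathbb Z^n\setminus\{z\}$,

$$\begin{aligned}D_z-\nabla v(z)&=\{u\mid u^\top(w-z)\le B_v(w,z)\text{ for all }w\},\\ M_z-\nabla v(z)&=\{u\mid u^\top(w-z)<B_v(w,z)+B_v(z,w)\text{ for all }w\}.\end{aligned}$$

Therefore $D_z\subseteq M_z$ and $\operatorname{vol}M_z\ge(1+\alpha)^n\operatorname{vol}D_z$. The inequalities for $w=z\pm e_j$ bound the diameter of $M_z$ by a number $b$ that does not depend on $z$.

The sets $D_z$ cover $\mathbb R^n$, and $\sigma(c)$ is at least the number of $z$ with $c\in M_z$. Summing over those $z$ for which $D_z$ meets $[-R+b,R-b]^n$ yields

$$\int_{[-R,R]^n}\sigma(c)\,dc\ge\sum_z\operatorname{vol}M_z\ge(1+\alpha)^n(2R-2b)^n.\qquad\square$$

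## 4. SIZE OF CERTIFICATES IN RANDOM POSITION

Theorem 3.3 bounds only an average, and it says nothing about $\tau$. In random position we obtain bounds that hold with high probability and match in their dependence on $\kappa$.

**4.1. A lower bound for all functions.** We look for many lattice points such that the mean of any $m$ of them is better than the integer optimum. A set in a cover can then contain at most $m-1$ of these points. For $m=2$ this is the hiding-set argument of Kaibel and Weltge (2015). We will need $m$ of order $\kappa^{1/3}$.

We start with two auxiliary lemmas. The first is a standard tail bound.

**Lemma 4.1.** *Let $\lambda>0$ and let $S$ be a random vector in $\mathbb R^n$ with $\mathbb E\,e^{\theta^\top S}\le2^ne^{\lambda|\theta|^2/2}$ for all $\theta$. Then $\mathbb P(|S|^2>9\lambda n)\le e^{-n}$.*

*Proof.* Averaging over a centered Gaussian $\theta$ with covariance $I/(2\lambda)$ gives $\mathbb E\,e^{|S|^2/(4\lambda)}\le2^{3n/2}$. By Markov's inequality, the probability is at most $2^{3n/2}e^{-9n/4}\le e^{-n}$. $\square$

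**Lemma 4.2.** *Let $\varphi\in\mathcal F_\kappa$ and $x_1,\dots,x_m,u\in\mathbb R^n$. Let $\bar x$ be the mean of the $x_i$ and $\bar p$ the mean of the $\nabla\varphi(x_i)$. Then*

$$\varphi(\bar x+u)\le\frac1m\sum_i\varphi(x_i)+\bar p^\top u+\kappa|u|^2-\frac1{4m^2}\sum_{i<j}|x_i-x_j|^2.$$

*Proof.* Put $\xi:=\bar x+u$ and $p:=\nabla\varphi(\xi)$. Convexity and the upper bound in (2) imply $B_\varphi(x_i,\xi)\ge|\nabla\varphi(x_i)-p|^2/(2\kappa)$ (Nesterov 2004, Theorem 2.1.5). Together with the lower bound in (2), this gives

$$B_\varphi(x_i,\xi)\ge\tfrac14|x_i-\xi|^2+\tfrac1{4\kappa}|\nabla\varphi(x_i)-p|^2.$$

We average over $i$ and use $\frac1m\sum_i|x_i-\xi|^2\ge\frac1{m^2}\sum_{i<j}|x_i-x_j|^2$ to obtain

$$\frac1m\sum_i\varphi(x_i)-\varphi(\xi)+p^\top u\ge\frac1{4m^2}\sum_{i<j}|x_i-x_j|^2+\frac{|\bar p-p|^2}{4\kappa}.$$

The claim follows from $p^\top u\le\bar p^\top u+|\bar p-p|^2/(4\kappa)+\kappa|u|^2$. $\square$

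The next proposition is the core of the argument. It provides a distribution that is spread over a large volume, although its sample means lie in a sublevel set of small volume. The construction uses the triangular map from the proof of the Brunn–Minkowski inequality by Knothe (1957).

**Proposition 4.3.** *Let $\varphi\in\mathcal F_\kappa$ and suppose that $m:=\lceil100\kappa^{1/3}\rceil\le n$. Let $K$ be the sublevel set of $\varphi$ of volume $e^{-n/m}$. There is a probability density $\rho\le e^{-n/m}$ on $\mathbb R^n$ such that the mean of $m$ independent samples from $\rho$ lies in $K$ with probability at least $1-m^2e^{-n}$.*

*Proof.* Write $K_r:=\{\varphi\le r\}$ and $\ell:=n/m$. For $r\geq\min\varphi$, the volume of $K_r$ increases continuously from $0$ to $\infty$. It is log-concave in $r$ by the Brunn–Minkowski inequality. Choose $a>b$ with $K_a=K$ and $\operatorname{vol}K_b=e^{-2\ell}$, and put $\Delta:=a-b$. Log-concavity gives

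$$\operatorname{vol}K_{b-r}\le e^{-\ell r/\Delta}\operatorname{vol}K_b\qquad\text{for }r\ge0.\tag{5}$$

*Step 1: the density.* Let $X$ be uniform on $K_b$. Let $\pi_j$ and $F_j$ be the conditional density and distribution function of its $j$-th coordinate $X^j$, given the earlier coordinates. The vector $U$ with coordinates $F_j(X^j)-\frac12$ is uniform on $[-\frac12,\frac12]^n$. Set

$$Y:=X+sU,\qquad s:=4/m.$$

Each map $x\mapsto x+sF_j(x)$ is absolutely continuous with derivative $1+s\pi_j\ge1$. So the first $j-1$ coordinates of $Y$ and of $X$ determine each other. Given these, $Y^j$ has density $\pi_j/(1+s\pi_j)$, evaluated at the corresponding value of $X^j$.

We have $\prod_j\pi_j^{-1}=\operatorname{vol}K_b$ almost surely. Since the geometric mean is superadditive, the density $\rho$ of $Y$ satisfies, almost everywhere on $\{\rho>0\}$,

$$\rho^{-1/n}=\prod_j(\pi_j^{-1}+s)^{1/n}\ge e^{-2/m}+\frac4m\ge1+\frac2m\ge e^{1/m}.$$

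*Step 2: the gradients.* Put $T:=2\Delta/\ell$. By (5),

$$\int_{\mathbb R^n}\big(e^{(b-\varphi)/T}-1\big)_+=\int_0^\infty\frac{e^{r/T}}T\operatorname{vol}K_{b-r}\,dr\le\operatorname{vol}K_b.$$

For $x\in K_b$ and $\theta\in\mathbb R^n$, inequality (2) gives $\varphi(x-T\theta)\le b-T\theta^\top\nabla\varphi(x)+\kappa T^2|\theta|^2/2$. Hence

$$e^{\theta^\top\nabla\varphi(x)-\kappa T|\theta|^2/2}\le1+\big(e^{(b-\varphi(x-T\theta))/T}-1\big)_+.$$

Averaging over $x\in K_b$ yields

$$\mathbb E\,e^{\theta^\top\nabla\varphi(X)}\le2e^{\kappa T|\theta|^2/2}.\tag{6}$$

*Step 3: the mean.* Take $m$ independent copies $(X_i,U_i)$ of the pair $(X,U)$. Let $\bar X$, $\bar U$ and $\bar p$ be the means of the $X_i$, the $U_i$ and the $\nabla\varphi(X_i)$. Each of the following statements fails with probability at most $e^{-n}$.

- $|\bar p|^2\le18\kappa\Delta$. This follows from (6), $m\le n$, and Lemma 4.1 with $\lambda=\kappa T/m=2\kappa\Delta/n$.
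- $|\bar U|^2\le n/m$. This follows from $\mathbb E\,e^{\theta^\top U}\le e^{|\theta|^2/24}$ and Lemma 4.1 with $\lambda=1/(12m)$.
- $|X_i-X_j|^2\ge n/400$ for a given pair $i<j$. Indeed, a ball of radius $\sqrt n/20$ has volume at most $(2\pi e/400)^{n/2}\le e^{-3n/2}$, and the density of $X$ is at most $e^{2\ell}\le e^{n/50}$.

With probability at least $1-m^2e^{-n}$, all $2+\binom m2$ statements hold. Then $u:=s\bar U$ satisfies

$$\kappa|u|^2\le\frac{16\kappa n}{m^3}\le\frac{16n}{10^6},\qquad \bar p^\top u\le\frac{|\bar p|^2}{18\kappa}+\frac92\kappa|u|^2\le\Delta+\frac92\kappa|u|^2.$$

The first of these estimates is where the cube root enters. The mean of the samples $X_i+sU_i$ is $\bar X+u$, and Lemma 4.2 gives

$$\varphi(\bar X+u)\le b+\Delta+\frac{11}2\cdot\frac{16n}{10^6}-\frac n{6400}<a.\qquad\square$$

Formula (3) transfers this statement to affinely independent lattice points. The next lemma disposes of the dependent ones. As in Rogers (1955), we sort them by the integer relation that they satisfy.

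**Lemma 4.4.** *Let $3\le m\le n/10$. Let $q:\mathbb R^n\to[0,1]$ be a Borel function whose integral $N$ satisfies $1\le N^m\le e^{n/10}$. Form $\Pi\subseteq\Gamma$ by keeping each $x\in\Gamma$ independently with probability $q(x)$. The probability that $\Pi$ contains an affinely dependent set of at most $m$ points is at most $3me^{-0.09n}$.*

*Proof.* A minimal dependent set $x_1,\dots,x_r$ has $r\geq3$ points and satisfies $\sum_i\beta_ix_i=0$, where the $\beta_i$ are nonzero integers with sum $0$ and greatest common divisor $1$. Order it so that $H:=|\beta_r|$ is the largest absolute value. The points $x_1,\dots,x_{r-1}$ are affinely independent and determine $x_r$. We bound the expected number of such tuples in $\Pi$ for fixed $r\le m$ and $\beta$.

*Case $H\ge2$.* The number $\gamma:=\gcd(\beta_2,\dots,\beta_{r-1})$ is coprime to $H$, because a common divisor would divide all $\beta_i$. The relation implies $\sum_{i=2}^{r-1}\beta_i(x_i-x_1)\in H\Lambda$, and therefore

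$$u:=\sum_{i=2}^{r-1}\frac{\beta_i}\gamma(x_i-x_1)\in H\Lambda.$$

Apply to the differences $x_i-x_1$ a unimodular matrix with first row $(\beta_i/\gamma)$. This permutes the linearly independent tuples from $\Lambda$, preserves Lebesgue measure, and makes $u$ the first vector. Substituting $u=Hu'$ with $u'\in\Lambda$ and using (3) and $q(x_r)\le1$, we bound the expected number by $H^{-n}N^{r-1}$.

For given $H$ there are at most $(2H)^r\le H^{2m}$ vectors $\beta$. So this case contributes at most

$$N^m\sum_{H\ge2}H^{-0.8n}\le2e^{n/10}\,2^{-0.8n}\le2e^{-0.09n}.$$

*Case $H=1$.* Now $r$ is even, so $r\ge4$. By (3), the expected number is at most the value at $0$ of the convolution of the $r$ functions $x\mapsto q(\beta_ix)$. This value is at most $\int|\hat q|^r\le N^{r-4}\int|\hat q|^4$, where $\hat q$ is the Fourier transform. The sharp Hausdorff–Young inequality (Beckner 1975) gives

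$$\int|\hat q|^4\le\Big(\frac4{3\sqrt3}\Big)^n\Big(\int q^{4/3}\Big)^3\le0.77^nN^3.$$

So this case contributes at most $2^mN^m\,0.77^n\le e^{-0.09n}$.

Summing over $r$ completes the proof. $\square$

**Theorem 4.5.** *Let $\varphi\in\mathcal F_\kappa$ and $N:=\exp\big(n/(1010\kappa^{1/3})\big)$. In random position, with probability at least $1-6/N$,*

$$\sigma\ge\tau\ge N/n.$$

*Proof.* Let $m:=\lceil100\kappa^{1/3}\rceil$, so that $N\le e^{n/(10m)}$. If $n<10m$, then $N/n<1$ and there is nothing to prove. Otherwise $n\ge1000$. Take $K$ and $\rho$ from Proposition 4.3, and form $\Pi$ as in Lemma 4.4 with $q:=N\rho\le1$. We exclude four events.

1. $\Gamma$ meets $K$. This has probability at most $e^{-n/m}\le1/N$.
2. $\Pi$ has fewer than $N/2$ points. By (3), its cardinality has mean and variance $N$, so this has probability at most $4/N$.
3. Some $m$ affinely independent points of $\Pi$ have their mean outside $K$. By (3) and Proposition 4.3, this has probability at most $N^mm^2e^{-n}\le m^2e^{-0.9n}$.
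4. Some $m$ points of $\Pi$ are affinely dependent. This has probability at most $3me^{-0.09n}$.

The last two bounds add up to at most $e^{-n/1000}\le1/N$.

Suppose that none of the four events occurs. Then $\varphi<v^*$ on $K$, and any $m$ points of $\Pi$ have their mean in $K$. A convex subset of $\{\varphi\ge v^*\}$ thus contains fewer than $m$ points of $\Pi$. Hence $\tau\ge N/(2m)\ge N/n$. $\square$

**4.2. A matching upper bound.** We now show that the exponent $1/3$ is the right one. The function is a smoothed penalty for leaving a polytope. The polytope is a product of coarse approximations of low-dimensional balls, a device known from the approximation of balls by polytopes (cf. Kochol 1994).

**Theorem 4.6.** *For all $n$ and $\kappa\ge1$ there is a $\varphi\in\mathcal F_\kappa$ such that in random position, with probability at least $1-2/n$,*

$$\sigma\le1400\,n^3\exp(33n/\kappa^{1/3}).$$

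*Proof.* For $\kappa<125$ this follows from $\sigma\le2^n$. Otherwise put $\ell:=\lceil5n/\kappa^{1/3}\rceil\le n$ and $\varepsilon:=\ell/n$. Then $(\kappa-1)\varepsilon^3\ge124$.

*The polytope.* Split the coordinates into $\lceil n/\ell\rceil\le2/\varepsilon$ blocks of at most $\ell$ coordinates. In a block of dimension $k$, choose a maximal set of unit vectors $\nu$ with pairwise inner products at most $1/2$. Their mutual distances are at least $1$, so there are at most $3^k$ of them.

The inequalities $\nu^\top x\le1$ define a polytope in the block. It contains the unit ball and, by maximality, lies in the ball of radius $2$. Its facet with normal $\nu$ contains a $(k-1)$-dimensional ball of radius $1/2$ around $\nu$. The volumes $\omega_k$ of the unit balls satisfy $\omega_k\le2\omega_{k-1}$. So each facet has area at least $4^{-k}$ times the volume of the polytope.

Let $P$ be the product of these polytopes. It has at most $n3^\ell$ facets $F_\nu$, each of area at least $4^{-\ell}\operatorname{vol}P$, and it lies in the ball of radius $R:=\sqrt{8/\varepsilon}$. Choose $L>0$ with $\operatorname{vol}(LP)=n^3\,12^\ell$ and define

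$$\varphi(x):=\tfrac12|x|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,LP)^2.$$

Half the squared distance to a convex body is convex and has a $1$-Lipschitz gradient, so $\varphi\in\mathcal F_\kappa$.

*The certificate.* Let $W:=\Gamma\cap(1+4\varepsilon)LP$. Its expected cardinality lies between $n^3$ and $n^3(12e^4)^\ell$. By Chebyshev's inequality, with probability at least $1-1/n$,

$$|W|\le2n^3(12e^4)^\ell\le1400\,n^3\exp(33n/\kappa^{1/3}).$$

Above each facet consider the prism

$$C_\nu:=\{x+r\nu\mid x\in LF_\nu,\ \varepsilon L\le r\le2\varepsilon L\}\subseteq(1+2\varepsilon)LP.$$

Its volume is at least $\varepsilon4^{-\ell}n^312^\ell\ge n^23^\ell$. So with probability at least $1-1/n$, every prism contains a point of $W$. We show that $W$ is then certifying.

Let $z\in\Gamma\setminus W$. Choose $\nu$ to maximize $\nu^\top z$, and write this maximum as $\mu L$. Then $\mu>1+4\varepsilon$ and $|z|\le\mu LR$. Take $w=x+r\nu\in W\cap C_\nu$. Its nearest point in $LP$ is $x$, so $\nabla\varphi(w)=w+(\kappa-1)r\nu$. Moreover, $|w|\le2LR$ and

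$$\nu^\top(z-w)\ge(\mu-1-2\varepsilon)L\ge\tfrac25\varepsilon\mu L.$$

It follows that

$$\nabla\varphi(w)^\top(z-w)\ge\tfrac25(\kappa-1)\varepsilon^2\mu L^2-6\mu L^2R^2=\frac{2\mu L^2}{5\varepsilon}\big((\kappa-1)\varepsilon^3-120\big)>0.$$

Thus $w$ cuts $z$. $\square$

The two theorems together locate the transition to small certificates.

**Corollary 4.7.** *Let $\kappa_n\ge1$. There are functions $\varphi_n\in\mathcal F_{\kappa_n}$ that satisfy $\sigma\le n^{O(1)}$ in random position, with probability tending to one, if and only if $\kappa_n=\Omega((n/\log n)^3)$. The bound $\sigma\le2^{o(n)}$ is achievable in the same sense if and only if $\kappa_n\to\infty$. Both statements also hold for $\tau$.*

## 5. COMPARISON TO OTHER OPTIMALITY CERTIFICATES

The bounds of Section 4 do not distinguish $\sigma$ from $\tau$. For quadratics we can quantify the difference.

**5.1. Fractional suspension points.** By separation, the sets in a cover may be taken to be half-spaces whenever the continuous relaxation has a gap. So $\tau$ is the number of half-spaces that are needed if they may pass through arbitrary points. The growth rate $2^{n/2}$ below also occurs, under the Gaussian heuristic, for approximate Voronoi cells (Laarhoven 2019).

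**Theorem 5.1.** *Let $\varphi(x)=\frac12|x|^2$. In random position, $\sigma=2^n$ almost surely, whereas $\tau^{1/n}\to\sqrt2$ in probability as $n\to\infty$.*

*Proof.* The first claim follows from Theorem 3.1. For the second, choose the unit of length so that a ball of radius $r$ contains $r^n$ points of $\Gamma$ on average. Fix $0<\eta<1/10$ and put $R_\pm:=\sqrt2(1\pm\eta)$. By Theorem 2.6 and (3), the following hold with probability tending to one.

- The shortest point of $\Gamma$ has norm in $(1-\eta,1+\eta)$.
- Distinct points of $\Gamma$ have distance at least $1/2$.
- The ball of radius $R_\pm$ around $0$ contains between $R_\pm^n/2$ and $2R_\pm^n$ points of $\Gamma$.

*Upper bound.* The unit sphere can be covered by $2^{n/2+o(n)}$ caps of angular radius $\pi/4$ (Rogers 1963). For each center $\nu$ take the half-space $\nu^\top x\ge1+\eta$. On these half-spaces $\varphi\ge v^*$, and they cover all points of norm at least $R_+$. Covering the remaining lattice points one by one gives $\tau\le2^{n/2+o(n)}+2R_+^n$.

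*Lower bound.* A convex subset of $\{\varphi\ge v^*\}$ lies in a half-space $\nu^\top x\ge1-\eta$ with $|\nu|=1$. Its points of norm at most $R_-$ are within distance $1-\eta$ of $(1-\eta)\nu$. Fix an $\eta/2$-net of the unit ball with at most $(5/\eta)^n$ points. The points in question then lie in a ball of radius $1-\eta/2$ around a net point.

Choose $k=k(\eta)$ with $(5/\eta)(1-\eta/2)^k<1$. By (3), with probability tending to one, none of these balls contains $k$ affinely independent points of $\Gamma$. The lattice points in each ball then span an affine space of dimension less than $k$. As their mutual distances are at least $1/2$, there are at most $5^k$ of them. Hence $\tau\ge R_-^n/(2\cdot5^k)$.

Since $\eta$ was arbitrary, the claim follows. $\square$

**5.2. Branch-and-bound.** Halbig et al. (2022, Example 6.6) show that a branch-and-bound tree can be larger than a certificate. Theorem 3.1 gives an exponential gap in the other direction. The same example shows that the bound on $\tau$ in Theorem 4.5 needs the random lattice, and not only a generic linear term.

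**Example 5.2.** Let $v(z)=\sum_{j=1}^n2^{-j}(z_j-\frac13)^2$. The center is generic, so $\sigma=2^n$, and the optimal solution is $0$. Consider the tree whose leaves are $\{0\}$ and, for each $j$, the two sets given by $z_1=\dots=z_{j-1}=0$ and $\pm z_j\ge1$. On these two sets,

$$v\ge\tfrac19\sum_{i<j}2^{-i}+\tfrac49\,2^{-j}>v(0).$$

So $2n+1$ leaves prove optimality.

## 6. OUTLOOK AND CONCLUSION

The bound $2^n$ is the generic size of a certificate for strictly convex quadratic value functions. In random position, the best size attainable with condition number $\kappa$ is $\exp(\Theta(n/\kappa^{1/3}))$ up to polynomial factors, and branch-and-bound cannot do better. In these models, this confirms the explanation that Halbig et al. (2022) proposed for their experiments.

Several questions remain. We do not know whether the exponent $1/2$ in Theorem 3.3 is best possible, or whether that bound also holds with high probability. We have not optimized the constants in Theorems 4.5 and 4.6, and the exact rate for fixed $\kappa>1$ is open. Finally, our results do not cover binary variables or other small support sets, which are common in benchmark instances.
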